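# Trading Server Cooperation for Recovery Threshold in Secure Distributed Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants the product of $A\in\mathbb F_q^{t\times s}$ and $B\in\mathbb F_q^{s\times r}$ from $N$ honest-but-curious servers, any $X$ of which may collude, and uploads $(ts+sr)/p$ symbols to each. The cooperative scheme of Li, Makkonen, Hollanti and Gnilke waits for $2p+2X-1$ servers and downloads $\lceil (2p+2X-1)/X\rceil tr$ symbols. We show that, if the responding servers are pairwise joined by private links, any $R$ of them with $\max\{p+X,2X+1\}\le R\le 2p+2X-1$ can finish in two rounds, with perfect security and download cost $\frac{R}{R-X}tr$. The upload does not depend on $R$. Over large fields, the first round reshares only a fraction $(p+X-\lceil R/2\rceil)/\lfloor R/2\rfloor$ of each server's data.

We also prove lower bounds for linear uploads followed by arbitrary interactive protocols, when the user decodes from the answers alone. For $s\to\infty$ and download cost $o(s)$, our threshold and download cost are optimal. If $p>X$, our cooperation cost at the threshold $p+X$ is asymptotically optimal when $X$ divides $p$, and within a factor of two otherwise. For $t=r$, $N\to\infty$ and the usual column-wise uploads, it is within a factor $\frac{R+1}{R-X}$ of optimal for every $R\le 2p+2X-2$ in the above range.

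## I. Introduction

In secure distributed matrix multiplication (SDMM), a user hands a large matrix product to servers that must not learn the factors [2]. The user sends coded pieces to the servers, and decodes the product from those that respond in time. Li, Makkonen, Hollanti and Gnilke [1] proposed to let the servers communicate before they answer. A cooperative scheme of this kind is judged by four quantities.

- The upload cost: the number of symbols sent by the user.
- The download cost $D$: the number of symbols received by the user.
- The cooperation cost $C$: the number of symbols sent between servers.
- The recovery threshold $R_c$: the least number such that any $R_c$ servers can finish the task.

We fix the upload at $\sigma=(ts+sr)/p$ symbols per server, as in [1], and study the other three. Throughout, $K=p+X$.

### A. Related Work

Secure MatDot codes [3]–[5] use the inner product partitioning (IPP) and have threshold $2K-1$. Makkonen and Hollanti [6] showed that this is optimal in their framework of linear non-cooperative schemes whenever stragglers are tolerated. Without stragglers, $p+2X$ servers suffice [7], [8], and some codes can be decoded below their threshold from favorable sets of servers [5], [8], [9]. Recent work on other partitionings includes [10], [11].

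The main result of [1] adds up MatDot answers inside groups of $X$ servers. It is secure when the coalitions coincide with the groups. A second scheme in [1] lets all servers cooperate and downloads $tr$ symbols, but it is only computationally secure. Neither lowers the threshold; see Table I.

Resharing among servers is a standard tool of secure multi-party computation [12], [13], and has been applied to matrices in [7], [14]. In particular, Mital *et al.* [7] attain optimal upload and download costs simultaneously when traffic between servers is not counted. Lower bounds on such traffic are known for three parties [15] and, up to constant factors, for many parties [16]. Sun [17] recently found the exact cost of secure summation. The bandwidth of computing quadratic functions of Reed–Solomon coded data, without secrecy, is studied in [18].

**Table I.** IPP schemes with $\sigma$ symbols per server. The number $\beta\in[0,1]$ is given in Theorem 1.

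| Scheme | Servers needed | Download cost | Cooperation cost | Security |
|---|---|---|---|---|
| Secure MatDot [4] | any $2K-1$ | $(2K-1)tr$ | $0$ | perfect |
| [7], [8] | all $N=p+2X$ | $Ntr$ | $0$ | perfect |
| [1, Thm. 1] | any $2K-1$ | $\lceil\frac{2K-1}{X}\rceil tr$ | $(2K-1)tr-D$ | perfect, against the groups |
| [1, Thm. 3] | any $2K-1$ | $tr$ | $(2K-2)tr$ | computational |
| Theorem 1 | any $R$ from $\max\{K,2X+1\}$ to $2K-1$ | $\frac{R}{R-X}tr$ | $\frac{R(R-1)}{R-X}tr+\frac{R(R-1)}{R-2X}\beta\sigma$ | perfect |

### B. Motivation and Contributions

Any $K$ MatDot shares determine $A$ and $B$, yet $2K-1$ products are needed for decoding. Standard resharing closes this gap if the honest responders form a majority. However, it reshares $K$ whole shares even when a single product is missing. We ask how much communication is really needed. Our contributions are the following.

- We give a two-round scheme whose cost adapts to the number $R$ of responders (Theorem 1). For even $R$ and large $q$, it reshares the equivalent of $2K-R$ shares instead of $K$. An explicit version keeps the upload of [1] unchanged, works for $q\ge N+K-1$, and reshares at most twice as much.
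- We give a three-round variant with a general matrix partitioning (Theorem 2), a direction left open in [1]. For $t=s=r$ and $X\le p/2$, it has threshold $p+X$ and $C+D=O(p^{1/3})t^2$, against $(2p+2X-1)t^2$ in [1, Thm. 1].
- We prove lower bounds for all linear uploads (Theorem 3). For $s\to\infty$ and $D=o(s)$, they show that our threshold and download cost are optimal. If moreover $p>X$ and $X\mid p$, they determine the least cooperation cost at the optimal threshold asymptotically.
- For column-wise uploads, we bound the cost for the other values of $R$ (Theorem 4). For $t=r$ and large $s$ and $N$, the bound is within a factor $\frac{R+1}{R-X}\le2$ of our scheme.

Like the encryption-based scheme of [1], and unlike its first scheme, ours need links between all responders. At $R=K$ and $R=2K-1$, the protocol of Theorem 1 reduces to standard resharing. The new parts are the tradeoff between these endpoints and the lower bounds on the cooperation cost.

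The construction combines two known ideas. One is to add optimally placed nodes to a quadrature rule [19]; Gauss quadrature has been used in MatDot codes for numerical stability [20]. The other is to align interference across stripes, as in [21], [22]. Theorem 2 combines resharing with Lagrange coding [23]. The proof of Theorem 3 refines the method of [17], which counts the symbols on links between honest parties.

### C. Organization

Section II fixes the model. Section III contains an example, the schemes, a comparison, and an application to private information retrieval (PIR). Section IV proves the lower bounds, and Section V lists what remains open.

## II. Preliminaries and Problem Setting

We write $[a,b)=\{a,\dots,b-1\}$ and assume $p,X\ge1$. Sizes and entropies are measured in $q$-ary symbols. In the constructions, $t,s,r$ are multiples of a suitable integer depending only on $p$ and $X$, so that all partitions are into equal parts.

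### A. Problem Setting

A scheme has three phases.

- **Upload phase:** Server $i\in[0,N)$ receives a share $W_i\in\mathbb F_q^{\sigma}$. The upload is *linear* if each $W_i$ is a linear function of the vector $\omega$ that consists of $A$, $B$ and the user's uniformly random masks.
- **Computation and cooperative phase:** A set $\mathcal R$ of $R$ servers responds, for instance those that first finish a local product. This set is independent of the data, becomes known to its members and the user, and stays available. Its members use independent local randomness and exchange messages over private links. The schedule and the message lengths depend only on $\mathcal R$.
- **Decoding phase:** Each $i\in\mathcal R$ sends an answer $Y_i$ of fixed length.

The *view* of a set of servers consists of its shares, its randomness and all messages it receives. We require the following.

- **$X$-security:** For every set of at most $X$ servers, responding or not, the distribution of its view does not depend on $(A,B)$.
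- **Correctness:** For all $A,B$, the answers determine $AB$. As in [1], the decoder uses neither the inputs nor the masks.

This security requirement is stronger than that of [1, Thm. 1]. There the group representatives together know $AB$, and they may number $X$ or fewer. For a given $R$, the costs $C$ and $D$ are maxima over all $\mathcal R$ of size $R$.

### B. Secret Sharing

Fix distinct nonzero $a_0,\dots,a_{N-1}\in\mathbb F_q$. Given $\mathcal R$, put
$$P(x)=\prod_{i\in\mathcal R}(x-a_i),\qquad \lambda_i=1/P'(a_i).$$
A *$k$-sharing* of equally sized blocks $U_0,\dots,U_{k-1}$ gives server $i\in\mathcal R$ the value at $a_i$ of
$$\rho(x)+x^X\sum_{j<k}U_jx^j,\qquad \deg\rho<X.$$
A server *deals* such a sharing by drawing $\rho$ uniformly and sending out the values. Any $X$ of them are then uniform and independent of the blocks. Dealing $n$ symbols costs $(R-1)n/k$ symbols. Linear combinations of $k$-sharings are $k$-sharings, and the $R$ values of an $(R-X)$-sharing determine its blocks.

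The next lemma is due to Makkonen [8], following [7].

**Lemma 1.** *Let $k=R-2X\ge1$. There is an invertible $k\times k$ matrix $M$ such that any $k$-sharings $(U^{(i)})$ of $(U_j)$ and $(V^{(i)})$ of $(V_j)$ satisfy*
$$\sum_{i\in\mathcal R}\lambda_iU^{(i)}V^{(i)}=\sum_{j,j'}M_{jj'}U_jV_{j'}.$$

*Proof.* By Lagrange interpolation, $\sum_i\lambda_ia_i^n$ is $0$ for $n\le R-2$ and $1$ for $n=R-1$. In the product of the two sharing polynomials, every term containing a mask has degree at most $R-2$. So the identity holds with $M_{jj'}=\sum_i\lambda_ia_i^{2X+j+j'}$. This entry is $0$ for $j+j'<k-1$ and $1$ for $j+j'=k-1$, so $M$ is invertible. ∎

A *left sharing* of a matrix $U$ is an $(R-2X)$-sharing of its column blocks. A *right sharing* of $V$ is an $(R-2X)$-sharing of $M^{-1}$ applied to the vector of its row blocks. For such sharings,
$$\sum_{i\in\mathcal R}\lambda_iU^{(i)}V^{(i)}=UV.\tag{1}$$

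## III. Cooperation Below the MatDot Threshold

### A. Quadrature and Alignment

Linear functionals act on matrix polynomials entry by entry. The first lemma isolates the part of a product that the responders cannot compute locally.

**Lemma 2.** *Let $\Lambda$ be a linear functional on polynomials of degree at most $2K-2$. Let $Q$ be monic of degree $e$ and coprime to $P$, with*
$$\Lambda(PQx^k)=0\quad\text{for }0\le k\le 2K-2-R-e.\tag{2}$$
*Then there are scalars $\mu_i,\nu_{jk}$ such that all matrix polynomials $f,g$ of degree less than $K$ satisfy*
$$\Lambda(fg)=\sum_{i\in\mathcal R}\mu_if(a_i)g(a_i)+\sum_{j,k<e}\nu_{jk}\bar f_j\bar g_k,$$
*where $\bar f_j$ and $\bar g_k$ are the coefficients of $f\bmod Q$ and $g\bmod Q$.*

*Proof.* On polynomials of degree at most $2K-2$, the kernel of $h\mapsto((h(a_i))_{i\in\mathcal R},\,h\bmod Q)$ consists of the multiples of $PQ$. By (2), $\Lambda$ vanishes on it. Hence $\Lambda(h)=\sum_i\mu_ih(a_i)+\Theta(h\bmod Q)$ for some functional $\Theta$. Take $\nu_{jk}=\Theta(x^{j+k}\bmod Q)$. ∎

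We next recover the remainders of several polynomials at once from compressed evaluations. Let $R\ge K$, $e\ge1$ and $L=R-K+e$, and fix distinct $\gamma_0,\dots,\gamma_{L-1}\in\mathbb F_q$.

**Definition 1.** Monic polynomials $Q_0,\dots,Q_{L-1}$ of degree $e$, each coprime to $P$, are *aligned* if the following holds. The only $\psi\in\mathbb F_q[x,y]$ with $\deg_x\psi<L$, $\deg_y\psi<e$ and $Q_z\mid\psi(x,\gamma_z)$ for all $z$ is $\psi=0$.

**Lemma 3.**

*(i) Let $b_0,\dots,b_{L-1}$ be distinct and not roots of $P$. Then the polynomials $Q_z=\prod_{j<e}(x-b_{z+j})$, with indices modulo $L$, are aligned.*

*(ii) Let $Q_0,\dots,Q_{L-1}$ be aligned and let $f_0,\dots,f_{L-1}$ have degree less than $K$. Then each coefficient of each $f_z\bmod Q_z$ is a fixed linear combination of the values*
$$\hat f_{i,k}=\sum_{z<L}\gamma_z^k\,\frac{f_z(a_i)}{Q_z(a_i)},\qquad i\in\mathcal R,\ k\in[0,e).\tag{3}$$

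*Proof.* (i) Since $e\le L$, each $b_j$ is a root of exactly $e$ of the $Q_z$. Thus $\psi(b_j,y)$ has $e$ roots and is zero. This holds for $L$ values $b_j$, so $\psi=0$.

(ii) The map $\psi\mapsto(\psi(x,\gamma_z)\bmod Q_z)_z$ is injective between spaces of dimension $Le$, so it is onto. Let $\tau_z(v)$ be the coefficient of $x^{e-1}$ in $v\bmod Q_z$. The pairing $(v,v')\mapsto\tau_z(vv')$ on $\mathbb F_q[x]/(Q_z)$ is nondegenerate, because a remainder of degree $d$ pairs nontrivially with $x^{e-1-d}$.

For $\deg v\le R+e-2$, partial fractions give
$$\frac{v}{PQ_z}=\sum_{i\in\mathcal R}\frac{\lambda_iv(a_i)}{Q_z(a_i)(x-a_i)}+\frac{vP^{-1}\bmod Q_z}{Q_z}.$$
Multiplying by $PQ_z$ and comparing coefficients of $x^{R+e-1}$ yields
$$\tau_z(vP^{-1})=-\sum_{i\in\mathcal R}\lambda_iv(a_i)/Q_z(a_i).$$
Write $\psi=\sum_k\psi_k(x)y^k$ and take $v=f_z\psi(x,\gamma_z)$, whose degree is at most $K+L-2=R+e-2$. Summing over $z$,
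$$\sum_z\tau_z\big(f_zP^{-1}\psi(x,\gamma_z)\big)=-\sum_{i,k}\lambda_i\psi_k(a_i)\hat f_{i,k}.$$
By surjectivity and nondegeneracy, the left side runs through all linear functionals of $(f_z\bmod Q_z)_z$ as $\psi$ varies. ∎

Server $i$ can compute (3) by itself, and this shrinks its data by the factor $e/L$.

### B. A Motivating Example

Let $p=2$ and $X=1$, so that [1] needs five servers. The shares are evaluations of
$$f=A_0+A_1x+Zx^2,\qquad g=B_1+B_0x+Sx^2,$$
and $AB$ is the coefficient of $x$ in $fg$. Suppose that only four servers respond.

Split the columns of $f$ into halves $f_0,f_1$ and the rows of $g$ into halves $g_0,g_1$, so that $fg=f_0g_0+f_1g_1$. Each product lacks one evaluation. We supply it at a *different* point $b_z$ for each half. Server $i$ forms
$$\hat f_i=\frac{f_0(a_i)}{a_i-b_0}+\frac{f_1(a_i)}{a_i-b_1}=\frac{f_0(b_0)}{a_i-b_0}+\frac{f_1(b_1)}{a_i-b_1}+E_0+E_1a_i,$$
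where $E_0,E_1$ do not depend on $i$. The unwanted terms of both halves share these two unknowns. Hence the four matrices $\hat f_i$ determine $f_0(b_0)$ and $f_1(b_1)$. The same holds for $g$.

The servers reshare these half-size matrices and obtain additive shares of the missing products from (1). A secure summation completes the task. The costs are $D=\frac43tr$ and $C=4tr+\frac32(ts+sr)$.

### C. The General Scheme

**Theorem 1.** *Assume that the responding servers are pairwise linked. In each case below there is an $X$-secure scheme, with a linear upload of cost $N(\frac{ts}p+\frac{sr}p)$ that does not depend on $R$, in which any $R$ servers with*
$$\max\{p+X,2X+1\}\le R\le 2p+2X-1\tag{4}$$
*finish in two rounds of cooperation, with*
$$D=\frac{R}{R-X}\,tr,\qquad C=\frac{R(R-1)}{R-X}\,tr+\beta\,\frac{R(R-1)}{R-2X}\cdot\frac{ts+sr}{p}.$$

*(a) If $q\ge N+K-1$, the scheme is explicit, uses the upload of [1], and has $\beta=\dfrac{2K-1-R}{K-1}$.*

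*(b) If $q$ is large enough in terms of $N$ and $K$, one can achieve $\beta=\dfrac{K-\lceil R/2\rceil}{\lfloor R/2\rfloor}$.*

*Proof.* Cut $A$ into $p\ell$ column blocks $A_{z,j}$ and $B$ into matching row blocks $B_{z,j}$, where $z\in[0,\ell)$ and $j\in[0,p)$. We call $z$ a *stripe*. For each stripe we define polynomials $f_z,g_z$ of degree less than $K$ and a functional $\Lambda_z$ such that
$$AB=\sum_z\Lambda_z(f_zg_z).$$
Server $i$ receives all $f_z(a_i)$ and $g_z(a_i)$. Below, $Z_z$ and $S_z$ are independent uniform matrix polynomials of degree less than $X$.

For each $\mathcal R$ we also choose an integer $e$ and polynomials $Q_z$ satisfying (2) for $\Lambda_z$. They will be aligned within each batch of $L=R-K+e$ consecutive stripes, with $e/L=\beta$. If $R=2K-1$, we take $e=0$ and $Q_z=1$, and no alignment is needed.

*Choices for (a).* Let $\ell=K-1$ and
$$f_z=\sum_jA_{z,j}x^j+x^pZ_z,\qquad g_z=\sum_jB_{z,j}x^{p-1-j}+x^pS_z.$$
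This is the upload of [1], cut into stripes, and $\Lambda_z$ is the coefficient of $x^{p-1}$. Take $e=2K-1-R$, so that $L=K-1$ and (2) is vacuous. The field has $K-1$ elements other than the $a_i$, so Lemma 3(i) supplies the $Q_z$.

*Choices for (b).* Let $\ell=\operatorname{lcm}(1,\dots,K-1)$. For each $z$, take nonzero weights $\theta_{z,j}$ and distinct points $c_{z,j}$ other than the $a_i$, where $j\in[0,p)$. Let $f_z$ be the interpolant of degree less than $p$ with values $A_{z,j}$ at $c_{z,j}$, plus $Z_z\prod_j(x-c_{z,j})$. Define $g_z$ likewise from the values $\theta_{z,j}^{-1}B_{z,j}$ and from $S_z$. Put
$$\Lambda_z(h)=\sum_j\theta_{z,j}h(c_{z,j}).$$
We show that one choice of weights and points serves all $\mathcal R$.

Fix $\mathcal R$ with $R\le2K-2$. Take $e=K-\lceil R/2\rceil$, so that $L=\lfloor R/2\rfloor$. Since $R>2X$, we have $1\le e<p$. With $m_{z,k}=\Lambda_z(Px^k)$, define
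$$\tilde Q_z(x)=\det\begin{pmatrix}m_{z,0}&m_{z,1}&\cdots&m_{z,e}\\ \vdots&\vdots&&\vdots\\ m_{z,e-1}&m_{z,e}&\cdots&m_{z,2e-1}\\ 1&x&\cdots&x^e\end{pmatrix}.$$
For $k<e$, the value $\Lambda_z(P\tilde Q_zx^k)$ is a determinant with two equal rows. As $2K-2-R-e<e$, condition (2) holds for $\tilde Q_z$.

Now fix a batch and number its stripes by $[0,L)$. Consider the equations
$$\psi(x,\gamma_z)=\tilde Q_zv_z,\qquad z\in[0,L),$$
with $\psi$ of the degrees in Definition 1 and $\deg v_z<L-e$. They form a linear system with $L^2$ equations and $Le+L(L-e)=L^2$ unknowns. Let $\Delta$ be the product of its determinant, the coefficients of $x^e$ in the $\tilde Q_z$, and all $\tilde Q_z(a_i)$ with $i\in\mathcal R$. Then $\Delta$ is a polynomial in the weights and points. It is nonzero exactly when the $\tilde Q_z$ have degree $e$ and their monic multiples $Q_z$ are aligned.

To see that $\Delta$ is not the zero polynomial, take $b_0,\dots,b_{L-1}$ as in Lemma 3(i). Substitute $\theta_{z,j}=1$ and $c_{z,j}=b_{z+j}$ for $j<e$, and $\theta_{z,j}=0$ for $j\ge e$. The coefficient of $x^e$ in $\tilde Q_z$ becomes $\prod_{j<e}P(b_{z+j})$ times a squared Vandermonde determinant, which is nonzero. The first $e$ rows of the matrix therefore span the same space as the vectors $(1,b_{z+j},\dots,b_{z+j}^e)$, $j<e$. Hence $Q_z=\prod_{j<e}(x-b_{z+j})$, and $\Delta\neq0$ at this point by Lemma 3(i).

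Multiply the polynomials $\Delta$ for all $\mathcal R$ and all batches, together with all $\theta_{z,j}$, all $c_{z,j}-a_i$, and all $c_{z,j}-c_{z,j'}$ with $j\ne j'$. The product is a nonzero polynomial whose degree is bounded in terms of $N$ and $K$. For $q$ above this bound it has a non-root, which is the required choice.

*The protocol.* In both cases, Lemma 2 gives
$$AB=\sum_{i\in\mathcal R}\sum_z\mu_{z,i}f_z(a_i)g_z(a_i)+\sum_z\sum_{j<e}U_{z,j}V_{z,j},\tag{5}$$
where $U_{z,j}=\bar f_{z,j}$ and $V_{z,j}=\sum_k\nu_{z,jk}\bar g_{z,k}$. By Lemma 3(ii), these are known linear combinations of the matrices $\hat f_{i,k}$, respectively $\hat g_{i,k}$, of their batch.

- **Computation:** Server $i$ computes $f_z(a_i)g_z(a_i)$ for all $z$. This does not require knowing $\mathcal R$.
- **Round 1:** For every batch and every $k<e$, server $i\in\mathcal R$ deals a left sharing of $\hat f_{i,k}$ and a right sharing of $\hat g_{i,k}$. By linearity, each server obtains its values $U^{(i)}_{z,j}$ and $V^{(i)}_{z,j}$ of a left sharing of $U_{z,j}$ and a right sharing of $V_{z,j}$. It computes
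$$y_i=\sum_z\mu_{z,i}f_z(a_i)g_z(a_i)+\lambda_i\sum_{z,j}U^{(i)}_{z,j}V^{(i)}_{z,j}.$$
- **Round 2:** Server $i$ cuts $y_i$ into $R-X$ pieces and deals an $(R-X)$-sharing of them. Each server adds its $R$ values and sends the sum to the user.
- **Decoding:** The answers form an $(R-X)$-sharing of $\sum_iy_i$, which equals $AB$ by (1) and (5).

Each server deals $\beta\sigma$ symbols in Round 1 and $tr$ symbols in Round 2, and answers with $tr/(R-X)$ symbols. This gives the stated costs.

Finally, fix $(A,B)$ and a coalition of at most $X$ servers. Its shares are uniform, because the factors multiplying $Z_z$ and $S_z$ do not vanish at the $a_i$. From each outside dealer it receives at most $X$ values of each sharing, and each sharing has a fresh mask. These values are uniform and independent of everything sent earlier. So the distribution of the view does not depend on $(A,B)$. ∎

**Remark 1.** The first product takes $tsr/p$ scalar multiplications per server, as in [1]. The products in Round 1 take a further $\frac{e}{R-2X}\cdot\frac{tsr}{p}$, and are computed after $\mathcal R$ is fixed. In case (b) with $R\ge p+2X$, this adds at most one half. If $2K-1$ servers respond, Round 1 is empty.

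### D. A General Matrix Partitioning

For square matrices, Round 2 dominates the cost. The responders can reduce it by changing the partitioning, if they postpone the multiplication until $\mathcal R$ is known.

**Theorem 2.** *Use the links, field and upload of Theorem 1(a). Let $R$ satisfy (4), and let $m,p',n$ be positive integers with $2mp'n+2X-1\le R$. Then any $R$ servers can finish $X$-securely in three rounds, with $D=\frac R{R-X}tr$ and*
$$C=\frac{R-1}{R-X}\left(K\sigma+\frac{R^2}{R-X}\,\sigma'+R\,\frac{tr}{mn}\right),\qquad \sigma'=\frac{ts}{mp'}+\frac{sr}{p'n}.$$
*Each server multiplies one $\frac tm\times\frac s{p'}$ matrix by one $\frac s{p'}\times\frac rn$ matrix.*

*Proof.* Cut $A$ into an $m\times p'$ grid $(A_{jk})$ and $B$ into a $p'\times n$ grid $(B_{kl})$. Since $mp'n\le p\le K-1$, there are distinct points $c_{jkl}$ other than the $a_i$. As in [23], let $F$ be the interpolant with $F(c_{jkl})=A_{jk}$, plus $\rho\prod(x-c_{jkl})$. Let $G$ be the interpolant with $G(c_{jkl})=B_{kl}$, plus $\rho'\prod(x-c_{jkl})$. Here $\rho$ and $\rho'$ have degree less than $X$. Then $\deg FG\le R-1$, so each block of $AB$ is a linear combination of the products $F(a_i)G(a_i)$, $i\in\mathcal R$.

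All sharings below are $(R-X)$-sharings. On each of the two input sides, they are applied to small cells of a common shape that refine both partitionings. They therefore commute with the linear maps used.

- **Round 1:** Some $K$ responders deal their shares. Every responder also deals $X\sigma'/(R-X)$ uniform symbols. As in [24], an $(R-X)\times R$ Vandermonde matrix maps the $R$ random contributions to the $X\sigma'$ symbols of $\rho$ and $\rho'$.
- **Round 2:** The pair $(F(a_i),G(a_i))$ is linear in the dealt data. Every server sends its value of the resulting sharing to server $i$, which recovers the pair.
- **Round 3:** Server $i$ deals $F(a_i)G(a_i)$. By linearity, each server obtains its values of sharings of the $mn$ blocks of $AB$, and sends them to the user.

The three rounds cost $\frac{R-1}{R-X}$ times $K\sigma+\frac{RX}{R-X}\sigma'$, $R\sigma'$ and $R\frac{tr}{mn}$, respectively. Each answer has $tr/(R-X)$ symbols.

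For security, fix $\omega$ and the randomness of a coalition. Choose $X$ positions in $\mathcal R$ that include its responding members, and give it all Round 1 values at these positions. The values from outside dealers are uniform and independent of what was dealt. Any $R-X$ columns of the Vandermonde matrix are independent, so $\rho$ and $\rho'$ remain uniform given these values. Hence the coalition's pairs $(F(a_i),G(a_i))$ are uniform as well.

A sharing is determined by its blocks and $X$ of its values, so Round 2 reveals nothing beyond these pairs. Round 3 uses fresh masks. The view can thus be simulated from the coalition's own shares, which are uniform for every $(A,B)$. ∎

### E. Comparison

Theorem 1 keeps the upload cost of [1, Thm. 1]. For $p>X$, it lowers the threshold from $2p+2X-1$ to $p+X$. Its download cost is always below $2tr$, whereas $\lceil(2K-1)/X\rceil\ge3$.

Its cooperation cost is not always smaller. At $R=2K-1$, the sum $C+D$ exceeds that of [1] by the factor $R/(R-X)$, under a stronger security requirement. For smaller $R$, the cost grows with $s$, and Section IV shows when this is unavoidable.

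Now let $t=s=r$, the case plotted in [1], and let $X\le p/2$. Take $R=p+X$ and $m=p'=n=\lfloor(\frac{R+1}2-X)^{1/3}\rfloor$ in Theorem 2. Then $D\le\frac32t^2$ and $C=O(p^{1/3})t^2$, and the block product takes $O(t^3/p)$ multiplications. Table II gives an instance.

**Table II.** Costs for $t=s=r$, $p=400$ and $X=20$, in units of $t^2$. The block product takes $t^3/180$ multiplications in the last row, against $t^3/400$ in [1].

| Scheme | Responders | $D$ | $C$ |
|---|---|---|---|
| [1, Thm. 1] | 839 | 42 | 797 |
| [1, Thm. 3], computational security | 839 | 1 | 838 |
| Theorem 1 | 839 | 1.02 | 858.5 |
| Theorem 1 | 420 | 1.05 | 442.3 |
| Theorem 2, $(m,p',n)=(6,5,6)$ | 420 | 1.05 | 45.2 |

### F. Application to PIR

Our uploads encode $A$ and $B$ separately. As in [1], the shares of a database $B$ can therefore be stored in advance, and $A$ can be the matrix that selects one file. Theorem 1(a) then gives the following.

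**Corollary 1.** *Let $q\ge N+K-1$. There is an $X$-secure, $X$-private cooperative PIR scheme in which each server stores a fraction $1/p$ of the database, and any $R$ pairwise linked servers satisfying (4) deliver the file at rate $1-X/R$.*

The rate in [1, Thm. 2] is $1/\lceil(2K-1)/X\rceil$. For $R<2K-1$, our cooperation cost grows with the size of the database.

## IV. Lower Bounds

In this section the upload is linear. The cooperative phase may be nonlinear and may have any number of rounds. Unless stated otherwise, $\omega$ is uniform.

For a set $\mathcal S$ of servers, $\mathcal N_{\mathcal S}$ is the kernel of $\omega\mapsto W_{\mathcal S}$. The data parts of a vector $\kappa$ are written $A_\kappa,B_\kappa$. We will use the implication
$$(A+A_\kappa)(B+B_\kappa)=AB\ \text{ for all }A,B\quad\Longrightarrow\quad A_\kappa=0,\ B_\kappa=0.\tag{6}$$
It follows by taking $A=B=0$, then $A=0$, and then $B=0$.

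For a partition $\mathcal R=\mathcal S\sqcup\mathcal T$, let $\Pi$ denote all messages between the two sides. We have the usual rectangle property
$$\Pr[\Pi=\pi,\,Y_{\mathcal S}=y,\,Y_{\mathcal T}=y'\mid\omega]=\phi(W_{\mathcal S},\pi,y)\,\phi'(W_{\mathcal T},\pi,y').\tag{7}$$
Indeed, the event says that each side, when fed its incoming messages from $\pi$, produces the prescribed outgoing messages and answers. The two sides use independent randomness.

### A. Arbitrary Linear Uploads

The key fact is that if one side of a cut learns nothing, the other side must learn almost everything.

**Lemma 4.** *If $|\mathcal S|\le X$, then $(A,B)$ is a function of $(W_{\mathcal T},\Pi,Y_{\mathcal S})$.*

*Proof.* Let $\kappa\in\mathcal N_{\mathcal T}$, and suppose that both $\omega$ and $\omega+\kappa$ can produce $(\pi,y)$. Take any $(A',B')$. By security, some $\omega'$ with data $(A',B')$ and $W_{\mathcal S}(\omega')=W_{\mathcal S}(\omega)$ can produce $(\pi,y,y')$ for some $y'$.

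The vector $\omega'+\kappa$ has the $\mathcal S$-shares of $\omega+\kappa$ and the $\mathcal T$-shares of $\omega'$. By (7), it too can produce $(\pi,y,y')$. Correctness gives $(A'+A_\kappa)(B'+B_\kappa)=A'B'$, and (6) applies. ∎

**Theorem 3.** *Suppose that an $X$-secure scheme with a linear upload of $\sigma$ symbols per server is correct for some set of $R$ servers.*

*(i) We have $R\ge p+X$. If $R\le2X$, then $D\ge2(ts+sr)$.*

*(ii) If $s\ge\min\{t,r\}$, then $D\ge\frac R{R-X}tr$.*

*(iii) If $p>X$, $R=p+X$ and $\varepsilon=p\bmod X$, then*
$$C\ge\frac{R(R-1)}{p(p-X)+\varepsilon(X-\varepsilon)}\left(ts+sr-\frac pRD\right).$$

The bound $R\ge p+X$ and part (ii) are standard secret sharing estimates; compare [2], [7].

*Proof.* (i) If $\kappa\in\mathcal N_{\mathcal R}$, then $\omega$ and $\omega+\kappa$ lead to the same distribution of answers. By (6), $W_{\mathcal R}$ therefore determines $(A,B)$. In particular $R>X$. For any $X$-subset $\mathcal X\subset\mathcal R$ and $\mathcal H=\mathcal R\setminus\mathcal X$, security gives
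$$p\sigma=I(A,B;W_{\mathcal H}\mid W_{\mathcal X})\le H(W_{\mathcal H}\mid W_{\mathcal X})\le(R-X)\sigma.\tag{8}$$

If $R\le2X$, choose a partition with both sides of size at most $X$. Then $(W_{\mathcal T},\Pi)$ is independent of $(A,B)$, and Lemma 4 gives $|Y_{\mathcal S}|\ge ts+sr$. The same bound holds for $Y_{\mathcal T}$.

(ii) Choose an input distribution under which $AB$ is uniform. Since $Y_{\mathcal X}$ is independent of $AB$, we get $|Y_{\mathcal H}|\ge tr$. Now average over $\mathcal X$.

(iii) Both inequalities in (8) are now equalities, for every $\mathcal X$. The second shows that the shares of $\mathcal R$ are independent and uniform. The first shows that $(A,B)$ and any $X$ of these shares determine all of them.

Let $|\mathcal S|\le X$. Since $|\mathcal T|\ge X$, Lemma 4 shows that $W_{\mathcal S}$ is a function of $(W_{\mathcal T},\Pi,Y_{\mathcal S})$. By (7), $W_{\mathcal S}$ and $W_{\mathcal T}$ remain independent given $(\Pi,Y_{\mathcal S})$. Hence
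$$H(W_{\mathcal S}\mid\Pi,Y_{\mathcal S})=0.\tag{9}$$

Partition $\mathcal H$ into $\lfloor p/X\rfloor$ parts of size $X$ and, if $\varepsilon>0$, one part of size $\varepsilon$. Let $\Pi^*$ denote the messages between different parts. Apply (9) to each part. It shows that $\Pi^*$, $Y_{\mathcal H}$ and the view of $\mathcal X$ together determine $W_{\mathcal R}$, and hence $(A,B)$. That view is independent of $(A,B)$, so
$$ts+sr\le|\Pi^*|+|Y_{\mathcal H}|.$$

The number of ordered pairs of servers in different parts is
$$p^2-(p-\varepsilon)X-\varepsilon^2=p(p-X)+\varepsilon(X-\varepsilon).$$
Averaging over $\mathcal X$ and the partition gives
$$ts+sr\le\frac{p(p-X)+\varepsilon(X-\varepsilon)}{R(R-1)}\,C+\frac pR\,D.\qquad∎$$

**Corollary 2.** *Fix $t$, $r$, $p>X$, $N\ge K$ and $q\ge N+K-1$, and let $s\to\infty$. Consider $X$-secure schemes with linear upload, threshold $p+X$ and $D=o(s)$. If $X\mid p$, their least cooperation cost with $p+X$ responders is*
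$$(1+o(1))\,\frac{(p+X)(p+X-1)}{p(p-X)}\,(ts+sr).$$
*If $X\nmid p$, Theorem 1 is asymptotically within a factor less than two of the least cost.*

*Proof.* At $R=K$, Theorem 1 has $\beta=1$. The ratio of its cost to the bound in Theorem 3(iii) tends to $1+\frac{\varepsilon(X-\varepsilon)}{p(p-X)}$. This is less than $2$, because $\varepsilon\le p-X$ and $X-\varepsilon<p$. ∎

### B. Column-Wise Uploads

For $R\ge p+2X$, a lower bound on $C$ must use the presence of stragglers, since $C=0$ is possible when $N=R$ [7], [8]. We prove such a bound for the following class.

**Definition 2.** An upload is *column-wise* if it has the following form. The inner indices are split into $s/p$ groups of size $p$. For each group $c$, the $p$ columns of $A$ and $X$ independent uniform columns are encoded by a $K\times N$ matrix $F_c$. The $p$ rows of $B$ and $X$ independent uniform rows are encoded by a $K\times N$ matrix $G_c$. The last $X$ rows of each of these matrices generate an $[N,X]$ MDS code.

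This class contains the IPP uploads with MDS security codes in [6], as well as both uploads of Theorem 1. For such an upload, $(A,B)$ and any $X$ shares determine $\omega$. If the threshold is $R_c$, any $R_c$ shares determine $(A,B)$ and hence $\omega$. So any $R_c$ columns of $F_c$ or $G_c$ span $\mathbb F_q^K$.

Let $J(u,v)=\sum_{j<p}u_jv_j$ on $\mathbb F_q^K\times\mathbb F_q^K$. Restrict $J$ to the $u$ that annihilate the columns of $F_c$ in $\mathcal S$ and the $v$ that annihilate the columns of $G_c$ in $\mathcal T$. Write $\operatorname{rk}_c(\mathcal S,\mathcal T)$ for the rank of this restriction, and put
$$\eta_e=(e+R_c-K)R/N.$$

**Lemma 5.** *Let $e\ge1$. Let $\mathcal S,\mathcal T\subset[0,N)$ be uniformly random disjoint sets of prescribed sizes between $X$ and $K-e$, with $|\mathcal S|+|\mathcal T|\le R$. Then, for every $c$,*
$$\mathbb E\min\{e,\operatorname{rk}_c(\mathcal S,\mathcal T)\}\ge e-\eta_e.$$

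*Proof.* Fix $\mathcal S$. The admissible $u$ form a space of dimension at least $e$. On this space $u\mapsto J(u,\cdot)$ is injective, by the MDS condition and $|\mathcal S|\ge X$. Choose an $e$-dimensional space $E$ of such functionals.

Reveal the elements of $\mathcal T$ one at a time. Let $d_k$ be the dimension of the span of $E$ and the first $k$ chosen columns of $G_c$, viewed as functionals. Then
$$\min\{e,\operatorname{rk}_c(\mathcal S,\mathcal T)\}\ge d_{|\mathcal T|}-|\mathcal T|.$$

For $k<|\mathcal T|$ we have $d_k<K$. A subspace of dimension $d<K$ contains at most $R_c-K+d$ columns, since otherwise some $R_c$ columns would fail to span. So at most $\delta_k=R_c-K+d_k-k$ unchosen columns lie in the current span. Thus $\delta_k$ drops by one with probability at most $\delta_k/(N-|\mathcal S|-k)$, and is otherwise unchanged. It follows that
$$\mathbb E\,\delta_{|\mathcal T|}\ge\delta_0\prod_{k<|\mathcal T|}\left(1-\frac1{N-|\mathcal S|-k}\right)=\delta_0\,\frac{N-|\mathcal S|-|\mathcal T|}{N-|\mathcal S|}\ge\delta_0\left(1-\frac RN\right).$$
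Since $\delta_0=e+R_c-K$, subtracting $R_c-K$ gives the claim. ∎

We need two classical facts.

- *Han's inequality* [25]: for random variables $\Pi_1,\dots,\Pi_n,W$, the average of $H(\Pi_{\mathcal X}\mid W)$ over all $X$-subsets $\mathcal X$ is at least $\frac XnH(\Pi_1,\dots,\Pi_n\mid W)$.
- *Lindsey's lemma* (see [26] for the binary case; it follows from Cauchy–Schwarz over any $\mathbb F_q$): let $U,V$ be independent uniform vectors, $\Gamma$ a bilinear form of rank at least $n$, and $\chi$ a nontrivial additive character. Then $|\mathbb E[1_{\mathcal A}(U)1_{\mathcal B}(V)\chi(\Gamma(U,V))]|\le q^{-n/2}$ for all sets $\mathcal A,\mathcal B$.

**Theorem 4.** *Consider an $X$-secure scheme with a column-wise upload and threshold $R_c\le R\le N$, where $R$ satisfies (4).*

*(i) If $R\le2K-2$ and $e=K-\lceil R/2\rceil$, then*
$$C\ge\frac{R(R-1)(R-X)}{(R-2X)\lfloor R/2\rfloor\lceil R/2\rceil}\left((e-\eta_e)\frac{s\min\{t,r\}}{p}-\frac D2\right).$$

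*(ii) If $R=2K-1$ and $s\ge4p(R+1)tr$, then $C+D\ge(1-2\eta_1)R\,tr$.*

*Proof.* (i) Fix $\mathcal R=\mathcal S\sqcup\mathcal T$ with sides of sizes $\lfloor R/2\rfloor$ and $\lceil R/2\rceil$. We have $\mathcal N_{\mathcal S}\cap\mathcal N_{\mathcal T}=0$. Let $\omega_0$ be the class of $\omega$ modulo $\mathcal N_{\mathcal S}\oplus\mathcal N_{\mathcal T}$. It is a function of $W_{\mathcal S}$ and also of $W_{\mathcal T}$, and these two are independent given $\omega_0$. Put $I=I(\omega;\Pi\mid\omega_0)$.

We first bound $I$ from below. By (7), the values of $\omega$ compatible with a given $(\omega_0,\Pi,Y_{\mathcal R})$ form a set $\omega^*+\mathcal A+\mathcal B$, where $0\in\mathcal A\subset\mathcal N_{\mathcal T}$ and $0\in\mathcal B\subset\mathcal N_{\mathcal S}$. The product $AB$ is constant on this set. Taking a second difference gives
$$A_\kappa B_{\kappa'}+A_{\kappa'}B_\kappa=0\qquad(\kappa\in\mathcal A,\ \kappa'\in\mathcal B).$$
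The sum of the $\min\{t,r\}$ diagonal entries of the left side is a bilinear form on $\mathcal N_{\mathcal T}\times\mathcal N_{\mathcal S}$. It is a direct sum of restrictions of $J$, and has rank
$$\Omega=\min\{t,r\}\sum_c\big(\operatorname{rk}_c(\mathcal S,\mathcal T)+\operatorname{rk}_c(\mathcal T,\mathcal S)\big).$$
The spans of $\mathcal A$ and $\mathcal B$ are orthogonal under this form. Hence $|\mathcal A||\mathcal B|\le q^{-\Omega}|\mathcal N_{\mathcal S}||\mathcal N_{\mathcal T}|$, where the bars denote cardinalities. It follows that $I(\omega;\Pi,Y_{\mathcal R}\mid\omega_0)\ge\Omega$, so
$$I\ge\Omega-D.\tag{10}$$

Next we show that security forces extra randomness into $\Pi$. Let $\xi=H(\Pi\mid\omega)$. For an $X$-subset $\mathcal X\subset\mathcal T$, let $\Pi_{\mathcal X}$ be the messages between $\mathcal X$ and $\mathcal S$. Since $\omega$ is equivalent to $(A,B,W_{\mathcal X})$, security gives
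$$\xi\ge H(\Pi_{\mathcal X}\mid A,B,W_{\mathcal X})=H(\Pi_{\mathcal X}\mid W_{\mathcal X})\ge H(\Pi_{\mathcal X}\mid W_{\mathcal T}).$$
Han's inequality yields $|\mathcal T|\xi\ge XH(\Pi\mid W_{\mathcal T})$, and likewise $|\mathcal S|\xi\ge XH(\Pi\mid W_{\mathcal S})$.

Conditional independence gives $I(W_{\mathcal S};\Pi\mid W_{\mathcal T})\ge I(W_{\mathcal S};\Pi\mid\omega_0)$. Equivalently,
$$H(\Pi\mid W_{\mathcal S})+H(\Pi\mid W_{\mathcal T})\ge H(\Pi\mid\omega_0)+\xi=I+2\xi.$$
Therefore $R\xi\ge X(I+2\xi)$. Together with (10), this gives
$$|\Pi|\ge I+\xi\ge\frac{R-X}{R-2X}(\Omega-D).$$

Finally, choose $\mathcal R$ and the partition uniformly. Then $\mathbb E|\Pi|\le\frac{2\lfloor R/2\rfloor\lceil R/2\rceil}{R(R-1)}C$. Lemma 5 gives $\mathbb E\,\Omega\ge2(e-\eta_e)\frac sp\min\{t,r\}$, and (i) follows.

(ii) We may assume $C+D<R\,tr$. Choose uniformly a set $\mathcal R$, a server $k\in\mathcal R$, and a partition of the other responders into sets $\mathcal S,\mathcal T$ of size $K-1$. Let $n$ be the number of groups $c$ with $\operatorname{rk}_c(\mathcal S,\mathcal T)\ge1$. By Lemma 5 and Markov's inequality, with probability at least $1-2\eta_1$ we have
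$$n>\frac{s}{2p}>2(C+D+tr).$$
We show that server $k$ then sends $b\ge tr$ symbols, including its answer. Since $\mathbb E\,b\le(C+D)/R$, this proves (ii).

In each of the $n$ groups, pick admissible $u_c,v_c$ with $J(u_c,v_c)=1$. Let $U\in\mathbb F_q^{t\times n}$ and $V\in\mathbb F_q^{n\times r}$ be uniform, with columns $U_c$ and rows $V_c$. In group $c$, set the $K$ data and mask columns to $u_{c,j}U_c$ and the $K$ data and mask rows to $v_{c,j}V_c$, for $j\in[0,K)$. Set all other groups to zero. Then $AB=UV$. The shares of $\mathcal S$ depend only on $V$, and those of $\mathcal T$ only on $U$.

Fix the servers' randomness, and replace everything sent by server $k$ with its most frequent value. This gives a deterministic two-party protocol between $\mathcal S$ and $\mathcal T$ whose answers decode to $UV$ with probability at least $q^{-b}$. Its messages and answers partition the inputs into at most $q^{C+D}$ rectangles, each with a constant output.

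Every nonzero linear functional of $UV$ is a bilinear form of rank at least $n$. Expand the indicator of $UV=y$ in additive characters and apply Lindsey's lemma. For each rectangle $\mathcal Q$ and each $y$, this gives
$$\Pr[(U,V)\in\mathcal Q,\ UV=y]\le q^{-tr}\Pr[(U,V)\in\mathcal Q]+q^{-n/2}.$$
Summing over the rectangles,
$$q^{-b}\le q^{-tr}+q^{C+D-n/2}<2q^{-tr}.$$
As $b$ is an integer, $b\ge tr$. ∎

**Corollary 3.** *Fix $p,X,t,r$ and an $R$ satisfying (4). Consider $X$-secure schemes with column-wise upload, threshold at most $R$ and $D=o(s)$. Let $s\to\infty$ and then $N\to\infty$, with $q$ large enough for Theorem 1(b).*

- *If $R\le2K-2$ and $t=r$, the cooperation cost of Theorem 1(b) is asymptotically within a factor $\frac{R+1}{R-X}\le2$ of the least possible.*
- *If $R=2K-1$, its total cost $C+D$ is asymptotically within a factor $\frac{R}{R-X}$ of the least possible.*

*Proof.* We have $\eta_e\to0$. In the first case, the ratio of the cost in Theorem 1(b) to the bound in Theorem 4(i) tends to $2\lceil R/2\rceil/(R-X)$. In the second case, Theorem 1 has $C+D=\frac{R^2}{R-X}tr$. ∎

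Both factors approach $1$ as $X/p\to0$.

## V. Conclusions and Future Work

Links between servers can lower the recovery threshold as well as the download cost. With one fixed upload and pairwise private links, any $\max\{p+X,2X+1\}$ servers can complete a secure MatDot computation. The amount they must reshare falls to zero as their number rises to $2p+2X-1$.

Our lower bounds on the cooperation cost match exactly only at the optimal threshold, for $p>X$, $X\mid p$ and a long inner dimension. For intermediate $R$, the factor in Corollary 3 remains, and we claim no optimality for $t\ne r$ or for uploads outside Definition 2. We also do not claim that the order $p^{1/3}$ for square matrices is the best possible. Sparse cooperation graphs, and servers that fail during the cooperative phase, are natural next cases.
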